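\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\start}{{\triangleright}}
\newcommand{\tend}{\theta_{\mathrm{end}}}

\title{Which Advisors Can Be Aggregated?\\ A Dichotomy for Finite-State Multi-Advisor Planning\\ with Non-Negative Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multi-advisor task adds up the rewards of $n$ advisors, each of which follows a small part of the state. We determine for which advisors such a task can be planned efficiently with a small loss. In our setting, the advisors share a known, explicitly given Markov decision process of horizon $H$, and each runs a fixed finite-state machine with non-negative rewards on its own stream of events. The answer depends on three patterns in the machine, called \textit{conjunctions}. If none is present, a new polynomial-time method, \textit{curious} planning, lets the usual linear aggregator come within a factor $O(\log^2 H)$ of the global optimum, whatever the number of advisors. If one is present, no polynomial-time planner, even a centralised one, comes within an almost polynomial factor, unless NP has randomised quasi-polynomial algorithms. For machines without terminal rewards, we refine this dichotomy into four classes: exact, constant, polylogarithmic and almost polynomial.
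\end{abstract}

\section{Introduction}
A traveller who plans a trip for a large group may ask every member for advice. Some wishes are easy to weigh against each other: one member would like to see a castle, and any castle will do. Other wishes come in two parts, neither of which is worth anything alone: another member would like to buy a ticket in one town and use it in the next. Both members can evaluate an itinerary at a glance. This article shows that a crowd of the first kind can be served almost as well as possible, that a crowd of the second kind cannot be in reasonable time, and that two-part wishes are the only obstacle.

Multi-Advisor Reinforcement Learning \citep[MAd-RL,][]{Laroche2017} distributes a task among advisors that have small local state spaces, and lets an aggregator act greedily on the weighted sum of their $Q$-values. It promises to replace one exponentially large problem with $n$ small ones. \citet{Laroche2017} found a flaw in each of the three planning methods that they studied. \textit{Egocentric} planning gets trapped in attractors, \textit{agnostic} planning is only known to improve on the random policy, and \textit{empathic} planning loses its guarantees as soon as the local state spaces are really smaller than the global one. Are these flaws of the methods, or of the decomposition itself? For which advisors does a good planning method exist at all?

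We answer for finite-state advisors with non-negative rewards, in a known finite-horizon environment. Section~\ref{sec:model} defines this setting and states the dichotomy. Either the advisor's machine contains a \textit{conjunction}, and the task is as hard to approximate as Label Cover, or it does not, and the task can be planned in polynomial time within a factor $O(\log^2 H)$. The guarantee holds against the best policy on the global state, under stochastic dynamics, and under arbitrary correlations between the advisors' events. The tractable class contains fruit collection, and also subtasks whose return is not monotone or depends on the order of events.

Section~\ref{sec:curious} proves the positive half. We show that every conjunction-free machine can be replaced, up to constant factors, by a \textit{monitor} that forgets nothing between two of its restarts. Each advisor predicts the state of its monitor under the aggregator's policy, and the aggregator is trained to \textit{surprise} the advisors, that is, to make their predictions change. Surprise is an ordinary Markov reward on a small state space. A policy cannot surprise the advisors that evaluate it without earning real reward, while an optimal policy surprises them whatever they predict. Section~\ref{sec:hard} proves the negative half.

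\section{Related work}
\textbf{Subtasks aggregation} --
Merging the value functions of subtasks goes back to \citet{Singh1998}, \citet{Sprague2003} and \citet{Russell2003}, and was scaled to hundreds of advisors by \citet{vanSeijen2017}. The optimality results of \citet{Russell2003} and \citet{Laroche2017} require every advisor to see the global state. \citet{Zahavy2020} study the collection of $n$ rewards in deterministic discounted environments. They show that a policy that only sees each subtask's optimal value at the current state can lose a factor $\Omega(\sqrt n)$. Their bound does not apply to curious planning, whose advisors are trained together with the aggregator.

\textbf{Collecting rewards} --
One-time rewards in deterministic environments are the subject of orienteering \citep{Blum2007}. For monotone submodular objectives, \citet{Chekuri2005} obtain a logarithmic ratio in quasi-polynomial time and derive a nearly matching lower bound from \citet{Halperin2003}. \citet{Belgi2026} reach the logarithmic ratio in polynomial time. For stochastic dynamics \citep{Prajapat2024}, \citet{Rohwedder2026} obtain $O(\log H)$ in quasi-polynomial time and $O(H^\varepsilon)$ in polynomial time, with policies that remember a few earlier states, as ours remembers one. These are the closest algorithmic results. Their class of objectives and ours both contain fruit collection, and neither contains the other.

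\textbf{Machines and classifications} --
Rewards defined by finite automata are standard \citep{Bacchus1996,ToroIcarte2022}. Classifying the approximability of a sum of terms by the type of term is a classical programme for constraint satisfaction \citep{Creignou1995,Khanna2001}. We know of no such classification for reward machines. Our monitors combine two known objects: the zero-reversible automata of \citet{Angluin1982} and the Fischer cover of a sofic shift \citep{Lind1995}.

\textbf{Techniques} --
The analysis borrows the dyadic decomposition behind the Rademacher--Menshov inequality, and the online policy iteration of \citet{EvenDar2009}. The advisors' predictions are general value functions \citep{Sutton2011}. Rewarding the change of a learnt representation has been used as an exploration heuristic \citep{Raileanu2020}.

\section{Finite-state Multi-Advisor Reinforcement Learning}
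\label{sec:model}
\textbf{Machines} --
A machine $\M$ has a finite set $\mathcal{E}$ of events and a set of $K$ states, all reachable from an initial state $y_0$. Each event triggers a deterministic transition that carries a non-negative rational reward. Each state also has a non-negative rational terminal reward, received if the episode ends there. We write $g(u)$ for the total reward, terminal reward included, that $\M$ earns on a word $u\in\mathcal{E}^*$. The empty word is $\square$. We assume that some reward is positive, and denote the smallest and largest positive rewards by $r_{\min}$ and $r_{\max}$.

\textbf{Tasks} --
A task has shared states arranged in layers $\mathcal{S}_0=\{s_0\},\mathcal{S}_1,\dots,\mathcal{S}_H$ with $H\geq2$, an action set $\mathcal{A}$, and $n$ advisors with weights $w_j\geq0$. At each step the aggregator takes an action, the shared state moves to the next layer, and each advisor $j$ receives $e_j\in\mathcal{E}\cup\{\square\}$, which it feeds to its own copy of $\M$. Its local state is $(s,y_j)$, whereas the global state $(s,y_1,\dots,y_n)$ takes up to $|\mathcal{S}|K^n$ values. The Markov assumption of MAd-RL takes the following form, and is in force throughout.

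\begin{assumption}
\label{ass:markov}
For every $j$, given the whole history, the current shared state $s$ and the action $a$, the pair $(s',e_j)$ has a law $P_j(\cdot\mid s,a)$ that depends only on $(s,a)$.
\end{assumption}

The task $\mathcal{T}$ is given by the rational weights and tables $P_j$, of total size $|\mathcal{T}|$. The joint law of the events is arbitrary and is not part of the input. The return of a policy is $J(\pi)=\E_\pi\sum_j w_j\, g(u_j)$, where $u_j$ is the word received by advisor $j$. We write $J^*$ for its maximum over all policies that see the whole history. A \textit{planner} is a possibly randomised polynomial-time algorithm that turns a task into a policy computable in polynomial time. It has \textit{ratio} $\alpha$ if its expected return is always at least $J^*/\alpha$.

A discount factor can be modelled by moving, with probability $1-\gamma$ at each step, to shared states that never emit events again. The same holds for a ghost that ends the game. Negative rewards are outside the model.

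\textbf{Conjunctions} --
The following patterns all describe two choices that are only valuable together. In the first, the pair is paid once. In the second, one choice unlocks a stream of rewards. In the third, the pair is paid again and again.

\begin{definition}
\label{def:conj}
A machine is conjunctive if there are words, possibly empty, satisfying one of these conditions:
\begin{itemize}
\item[(C1)] $g(u_1v_1)>0$, while $g(u_0v_0)=g(u_0v_1)=g(u_1v_0)=0$;
\item[(C2)] $g(u_1v^m)$ is unbounded in $m$, while $g(u_0v^m)$ is bounded;
\item[(C3)] $g$ is unbounded on $\{u_1v_1\}^*$, while it is bounded on $\{u_0v_0,\,u_0v_1,\,u_1v_0\}^*$.
\end{itemize}
Otherwise it is conjunction-free.
\end{definition}

The criterion is decidable. A word matters only through the state to which it leads from each state, and whether it earns anything on the way. There are finitely many such profiles, and for given words boundedness is a test for a rewarded cycle.

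Our lower bounds rest on the following standard hypothesis. The upper bounds are unconditional.

\begin{assumption}
\label{ass:np}
$\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,m})$, where $m$ is the input length.
\end{assumption}

\begin{theorem}
\label{th:main}
Fix a machine $\M$.
\begin{itemize}
\item[(i)] If $\M$ is conjunction-free, curious planning runs in deterministic polynomial time and has ratio
$O\big(K^9\,(r_{\max}/r_{\min})\log^2H\big)$.
\item[(ii)] If $\M$ is conjunctive and Assumption~\ref{ass:np} holds, then for every $\varepsilon>0$ no planner has ratio $2^{\log^{1-\varepsilon}|\mathcal{T}|}$, even on deterministic tasks with unit weights.
\end{itemize}
\end{theorem}

The proof of (i) treats the advisors one at a time, so they may also use different machines from a fixed finite list of conjunction-free ones. When all rewards are on transitions, the tractable side can be classified further. Call $\M$ \textit{additive} if $g(uv)=g(u)+g(v)$ for all $u,v$. Call it \textit{saturating} if some word $v$ has $g(v)>0$ and $g(v^m)$ bounded in $m$.

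\begin{theorem}
\label{th:fine}
Let $\M$ be conjunction-free with zero terminal rewards, and suppose that Assumption~\ref{ass:np} holds.
\begin{itemize}
\item[(i)] If $\M$ is additive, some planner is optimal.
\item[(ii)] If $\M$ is neither additive nor saturating, some planner has constant ratio, but for some constant $\alpha>1$ none has ratio $\alpha$.
\item[(iii)] If $\M$ is saturating, then for every $\varepsilon>0$ no planner has ratio $\log^{1-\varepsilon}|\mathcal{T}|$.
\end{itemize}
\end{theorem}

Theorem~\ref{th:fine} is proved in the appendix, Section~\ref{sup:proofs}. Table~\ref{tab:examples} shows that a small change in a subtask can move it across the boundary.

\begin{table}[t]
\centering
\begin{tabular}{ll}
\toprule
Focus of each advisor & Best ratio \\
\midrule
A fixed reward for each event & exact \\
Reward 2 for the first visit, and 1 for each later visit & constant \\
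A fruit & polylogarithmic \\
A fruit that grows back when it is watered & polylogarithmic \\
A toggle switch that must be left on & at most polylogarithmic \\
A cyclic three-position dial that must not end on a given position & at most polylogarithmic \\
A cyclic three-position dial that must end on a given position & at least almost polynomial \\
A fruit that pays only at the second bite & at least almost polynomial \\
A fruit that can be spoilt before it is eaten & at least almost polynomial \\
A parcel to pick up and deliver & at least almost polynomial \\
\bottomrule
\end{tabular}
\caption{Examples, under Assumption~\ref{ass:np}. Each of the last four contains pattern (C1).}
\label{tab:examples}
\end{table}

\section{\emph{Curious} planning}
\label{sec:curious}
In this section $\M$ is conjunction-free. We add to the task a first step that sends every advisor a special event $\start$, which $\M$ ignores. We also add silent steps at the end so that $H$ is a power of two, and set $L=1+\log_2H$.

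\subsection{Monitors}
\begin{definition}
A monitor consists of a set $\Theta$ of $D$ states, a state $\tend$, a non-empty subset $\Theta_1\subseteq\Theta$, and a partial injection $\theta\mapsto e\theta$ of $\Theta$ for each $e\in\mathcal{E}\cup\{\start\}$. It reads a word from right to left, starting in $\tend$. On event $e$ it moves from $\theta$ to $e\theta$. If $e\theta$ is undefined, it moves instead to a uniformly random state of $\Theta_1$, which is called a restart.
\end{definition}

For $u=e_1\cdots e_k$ we write $u\theta=e_1(\cdots(e_k\theta))$, and $\square\theta=\theta$. Thus $u\theta$ is defined exactly when $u$ is read from $\theta$ without a restart.

\begin{theorem}
\label{th:monitor}
Every conjunction-free machine has a monitor with $D\leq2K$ such that, for all $u\in\mathcal{E}^*$:
\begin{itemize}
\item[(a)] $\start u\,\tend$ is defined if and only if $g(u)=0$, and $\start$ is defined on at most one state;
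\item[(b)] if $\M$, started in some state, takes $K^2$ or more transitions with positive reward on $u$, then $u\theta$ is undefined for every $\theta$;
\item[(c)] the expected number of restarts on $\start u$ is at most $4KD\,g(u)/r_{\min}$.
\end{itemize}
\end{theorem}

This theorem, proved in Section~\ref{sup:proofs}, is the only place where the analysis of the algorithm uses Definition~\ref{def:conj}.

We view laws on $\Theta$ as column vectors. Let $T_u$ be the stochastic matrix of the monitor on the word $u$, and $A_u$ the $0/1$ matrix of the partial injection $\theta\mapsto u\theta$. Let $p^\downarrow$ be the vector $p$ sorted in decreasing order. For any laws $p,p'$, the mass $\lambda=1-\|A_up'\|_1$ that restarts satisfies
\begin{equation}
\label{eq:basic}
\lambda\leq\|p-A_up'\|_1,\qquad\text{and moreover}\qquad\|p^\downarrow-p'^\downarrow\|_\infty\leq\|p-A_up'\|_1 .
\end{equation}
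The first inequality compares total masses. For the second, extend $A_u$ to a permutation matrix $\Pi$. Sorting does not increase $\ell_\infty$ distances, and $p-\Pi p'$ has zero sum. Hence $\|p^\downarrow-p'^\downarrow\|_\infty\leq\frac12\|p-\Pi p'\|_1\leq\frac12(\|p-A_up'\|_1+\lambda)$.

\subsection{Surprise}
The aggregator remembers one shared state $c$, called its \textit{checkpoint}. Its own state is $z=(c,s)$, initially $(s_0,s_0)$. A \textit{move} $b$ is an action together with a decision to keep or to renew the checkpoint. If the shared state becomes $s'$, the next $z$ is $(c,s')$ in the first case and $(s',s')$ in the second. The last move must renew. This defines an MDP with at most $|\mathcal{S}|^2$ states, and we call a Markov policy $\pi(b\mid z)$ of this MDP a \textit{checkpoint policy}.

A checkpoint policy ignores the machines' states, so every advisor can evaluate it exactly. Advisor $j$ solves the local Bellman equation
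\begin{equation*}
q_j(z)=\E_\pi\left[T_{e_j}\,q_j(z')\mid z\right],
\end{equation*}
where $q_j$ is the point mass at $\tend$ on the last layer. Its \textit{prediction} at $s$ is $h_j(s)=q_j(s,s)$. This is the law of the monitor's state after it has read, backwards, all the events that $\pi$ produces from $(s,s)$.

When a move from $(c,s)$ renews the checkpoint, reaches $s'$ and emits $e_j$, the \textit{surprise} of advisor $j$ is $\varphi_j^2$, where
\begin{equation*}
\varphi_j=\begin{cases}
\|h_j(s)-A_{e_j}h_j(s')\|_1&\text{if }c=s,\\[2pt]
\|h_j(c)^\downarrow-h_j(s')^\downarrow\|_\infty&\text{if }c\neq s.
\end{cases}
\end{equation*}
Over a single step, $\varphi_j$ is a temporal difference error. Over a longer segment, this error would depend on all the events of the segment, which the aggregator cannot afford to remember. Sorting removes the dependence, at a cost that turns out to be constant.

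Let $U^\pi(z,b)=\E\big[\sum_jw_j\varphi_j^2\mid z,b\big]$ for renewing moves, and $U^\pi(z,b)=0$ for the others. For any policy $\nu$ over moves, possibly depending on the whole history, $U^\pi(\nu)$ denotes the expected sum of this reward along a trajectory of $\nu$. Here $\pi$ determines the predictions and $\nu$ is the policy that is run. The next two theorems are proved in Section~\ref{sup:proofs}.

\begin{theorem}
\label{th:sound}
Every checkpoint policy satisfies $U^\pi(\pi)\leq40KD^2\,J(\pi)/r_{\min}$.
\end{theorem}

The reason is that injections cannot concentrate a law. Each surprise spreads the prediction out, as we move backwards in time, and only a restart can undo this. Yet a run without restarts always ends in the same state.

\begin{theorem}
\label{th:complete}
There is a policy $\nu$ such that, for all checkpoint policies $\pi$ simultaneously,
\[U^\pi(\nu)\geq\frac{J^*}{64K^2D^4L^2\,r_{\max}}.\]
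\end{theorem}

This policy acts optimally and renews its checkpoint on a random dyadic time scale. Whenever it earns reward, some prediction has to change by a constant amount. If the change is too gradual to be seen in single steps, it is seen on a coarser scale.

\subsection{Training the aggregator}
It remains to find a policy that surprises its own advisors about as much as $\nu$ does. Let $\mu(z)$ be the maximal probability of reaching $z$, which is computed by dynamic programming. We only consider non-final states with $\mu(z)>0$; elsewhere, policies are fixed arbitrarily. Let $d$ be the number of pairs $(z,b)$ at such states. The \textit{occupancy} $x^\nu(z,b)\leq\mu(z)$ is the probability that $\nu$ visits $z$ and plays $b$. For each pair, take a policy that attains $\mu(z)$, and let $x^0$ be the average of these $d$ occupancies, so that $x^0(z,b)\geq\mu(z)/d$.

Set $I=\lceil2d^4\ln(2|\mathcal{A}|)\rceil$ and $\beta=\sqrt{8\ln(2|\mathcal{A}|)/I}$. For $i=1,\dots,I$, curious planning proceeds as follows.
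\begin{enumerate}
\item The aggregator sets $\psi_i(b\mid z)\propto\exp\big(\beta\mu(z)\sum_{i'<i}G_{i'}(z,b)\big)$, rounded to rationals with $O(\log d)$ bits within total variation distance $1/(2d^2)$.
\item It announces the checkpoint policy $\pi_i(b\mid z)\propto x^{\psi_i}(z,b)+x^0(z,b)$. By induction on the layers, its occupancy is $(x^{\psi_i}+x^0)/2$.
\item The advisors compute their predictions under $\pi_i$ and report their expected surprises.
\item The aggregator rescales $U^{\pi_i}$ into a reward $\bar U_i$ with $\sum_{z,b}\mu(z)\bar U_i(z,b)=1$, and computes the action values $G_i$ of $\psi_i$ for this reward.
\end{enumerate}
If the rescaling is impossible, then $U^{\pi_i}$ vanishes, so $J^*=0$ by Theorem~\ref{th:complete} and any policy will do. Otherwise, let $\pi$ be the policy $\pi_i$ with the highest return. Each advisor computes its ordinary action values $Q_j(z,y_j,b)$ under $\pi$, and the aggregator plays greedily with respect to
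\begin{equation*}
Q_\Sigma=\sum_jw_j\,Q_j(z,y_j,b).
\end{equation*}
The final system is thus the linear MAd-RL architecture, with the checkpoint added to the local states.

\begin{proof}[Proof of Theorem~\ref{th:main}(i)]
No policy earns more than $1$ under $\bar U_i$, and some policy earns at least $\mu(z)G_i(z,b)$. So $\mu(z)G_i(z,b)\in[0,1]$, and step 1 runs exponential weights on these gains at each $z$. On any sequence of gains, its average regret is at most $\sqrt{\ln(2|\mathcal{A}|)/(2I)}\leq1/(2d^2)$ \citep[Theorem~2.2]{CesaBianchi2006}. Rounding adds at most $1/(2d^2)$. With $V_i(z)=\sum_b\psi_i(b\mid z)G_i(z,b)$, we get for every pair $(z,b)$:
\begin{equation*}
\frac1I\sum_i\big(G_i(z,b)-V_i(z)\big)\leq\frac{1}{d^2\mu(z)}.
\end{equation*}
Let $\nu$ be the policy of Theorem~\ref{th:complete}. Telescoping $V_i$ along its trajectory gives
\begin{equation*}
\bar U_i(\nu)-\bar U_i(\psi_i)=\sum_{z,b}x^\nu(z,b)\big(G_i(z,b)-V_i(z)\big).
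\end{equation*}
As $x^\nu(z,b)\leq\mu(z)$, the average of the right-hand side over $i$ is at most $1/d$. Hence, for some $i$,
\begin{equation*}
\bar U_i(\nu)\leq\bar U_i(\psi_i)+\frac1d\leq\bar U_i(\psi_i)+\sum_{z,b}x^0(z,b)\bar U_i(z,b)=2\,\bar U_i(\pi_i).
\end{equation*}
That is, $U^{\pi_i}(\nu)\leq2U^{\pi_i}(\pi_i)$. Theorems~\ref{th:sound} and~\ref{th:complete} now give
\begin{equation*}
J^*\leq5120\,K^3D^6L^2\,\frac{r_{\max}}{r_{\min}}\,J(\pi),\qquad\text{with }D\leq2K.
\end{equation*}

Next, let $V_\Sigma$ be the weighted sum of the advisors' state values under $\pi$. By Assumption~\ref{ass:markov}, after any history and any move $b$, the expected reward plus the expected next value of $V_\Sigma$ equals $Q_\Sigma$ at $b$. The maximum of $Q_\Sigma$ over $b$ is at least its average under $\pi(\cdot\mid z)$, which is $V_\Sigma$. By backward induction, the greedy aggregator earns at least $J(\pi)$.

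Finally, there are polynomially many iterations. The entries of each $\psi_i$ have few bits, and everything else is obtained from them by dynamic programming with rational numbers of polynomial length.
\end{proof}

\section{Conjunctive advisors}
\label{sec:hard}
Call a transition of $\M$ \textit{paid} if its reward is positive. Let $N_y(u)$ be the number of paid transitions when $u$ is read from state $y$, and $N(u)=N_{y_0}(u)$. If $g(u)>0$, then
\begin{equation}
\label{eq:count}
r_{\min}\max\{1,N(u)\}\leq g(u)\leq r_{\max}\,(N(u)+1).
\end{equation}
Both halves of the dichotomy use the following lemma.

\begin{lemma}
\label{lem:forget}
Suppose that $\M$ does not contain (C2). If $N_{y'}(u)=0$ for some state $y'$, then $N_y(u)<K^2$ for every $y$. Consequently, $N_y(u)\leq K^2(N_{y'}(u)+1)$ for all $y,y',u$.
\end{lemma}
\begin{proof}
Suppose that $N_{y'}(u)=0$ and $N_y(u)\geq K^2$. Run $u$ from $y$ and from $y'$, and record the pair of states at the start and after each paid transition of the first run. Some pair is recorded twice. The factor $v$ read in between labels a cycle with a paid transition at the first state of the pair, and an unpaid cycle at the second. Words $u_1,u_0$ that lead from $y_0$ to these states give (C2). For the last claim, cut $u$ at the paid transitions of the run from $y'$.
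\end{proof}

An instance of Label Cover is a bipartite graph with a finite label set and, for each edge $k$, a map $p_k$ on labels. A labelling satisfies $k$ if $p_k$ sends the label of its left end to the label of its right end. Let $\mathrm{val}\geq1$ be the largest number of edges that one labelling satisfies. For each $\varepsilon>0$, SAT reduces in quasi-polynomial time to distinguishing, among instances of size $m$, the fully satisfiable ones from those in which at most a fraction $2^{-\log^{1-\varepsilon}m}$ of the edges can be satisfied \citep{Arora1998,Raz1998}.

\begin{proof}[Proof of Theorem~\ref{th:main}(ii)]
Create one advisor for each pair $(k,\ell)$ of an edge and a label, and let $n$ be their number. Given four words $u_0,u_1,v_0,v_1$, a \textit{round} goes as follows. The aggregator labels the left vertices one by one, and then the right vertices. When the left end of $k$ is labelled, advisor $(k,\ell)$ receives $u_1$ if the label is $\ell$, and $u_0$ otherwise. When the right end is labelled, it receives $v_1$ if the label is $p_k(\ell)$, and $v_0$ otherwise. Words are spelt out one event per step and padded with $\square$. The shared state only holds the time and the latest label.

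Call an advisor \textit{served} in a round if both of its tests succeed. The number of served advisors equals the number of edges satisfied in that round. Below, $C$ and $C'$ are positive constants that depend only on $\M$ and the pattern, and $n$ is large.

If $\M$ contains (C1), play one round with its words. The return is $g(u_1v_1)$ times the number of satisfied edges.

If $\M$ contains (C2), play one round with $v_1=v^n$ and $v_0=\square$. The states reached on $u_1v^m$ are eventually periodic in $m$, so the unbounded sequence $g(u_1v^m)$ grows linearly. A served advisor therefore earns between $C'n$ and $Cn$, and any other advisor earns at most $C$.

If $\M$ contains (C3) but not (C2), play $n$ rounds with the words of (C3). By the same periodicity, an advisor served in every round earns at least $C'n$. The word of an advisor served in $m$ rounds consists of $m$ blocks $u_1v_1$ and $m+1$ words of $\{u_0v_0,u_0v_1,u_1v_0\}^*$. Each of the latter has a bounded number of paid transitions from $y_0$, and hence from every state by Lemma~\ref{lem:forget}. So this advisor earns at most $C(1+m)$.

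In the last two cases, $J^*\geq C'n\cdot\mathrm{val}$, and a trajectory whose best round satisfies $m$ edges earns at most $Cn(1+m)$. In all three cases the task is deterministic and has polynomial size. No trajectory earns more than $J^*$, so a planner of ratio $\alpha$ produces one that earns at least $J^*/(2\alpha)$ with probability at least $1/(2\alpha)$. The best round of this trajectory, or else a labelling that satisfies a single edge, satisfies $\Omega(\mathrm{val}/\alpha)$ edges. For $\alpha=2^{\log^{1-\varepsilon}|\mathcal{T}|}$, polynomially many repetitions solve the gap problem with parameter $\varepsilon/2$, contrary to Assumption~\ref{ass:np}.
\end{proof}

\section{Conclusion and discussion}
For finite-state advisors with non-negative rewards in a known environment, this article determines when the decomposition of MAd-RL can keep its promise. Small local state spaces are not enough: a three-state machine that pays at the second bite already defeats every efficient planner, under Assumption~\ref{ass:np}. What matters is whether a subtask rewards two choices only in combination.

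The linear aggregator, on the other hand, is not what limits the approach. Under the same assumption, whenever any efficient planner has a polylogarithmic ratio for a machine, so does a weighted sum of local $Q$-values with one checkpoint of memory. Like agnostic advisors, curious advisors evaluate a policy that none of their private states influences, so their values add up exactly and there is no inversion of $\max$ and $\sum$. Like empathic advisors, they evaluate a policy that the aggregator has adapted to the task.

These are worst-case planning results, and we report no experiments. The constants and the running time have not been optimised, and the tables must be recomputed when the task changes. Three questions remain open here: whether $\log^2H$ can be lowered to $\log H$ for every conjunction-free machine, which machines with terminal rewards admit a constant ratio, and what the classification becomes for penalties.

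\appendix
\section{Theorems and their proofs}
\label{sup:proofs}

\subsection{Theorem~\ref{th:monitor}: conjunction-free machines have monitors}
\begin{proof}
The monitor is a disjoint union $\Theta=\Theta_0\cup\Theta_1$, with no transition between the two parts other than restarts. The first part detects whether the return is positive. The second measures its size.

\textbf{First part} --
For a word $v$, let $Z(v)=\{u\in\mathcal{E}^*:g(uv)=0\}$. Any two of these sets are equal or disjoint, because $u_0\in Z(v_0)\cap Z(v_1)$ and $u_1\in Z(v_0)\setminus Z(v_1)$ would give (C1). Each $Z(v)$ is a union of some of the $K$ sets $\{u:N(u)=0\text{ and }u\text{ leads to }y\}$. So at most $K$ distinct sets $Z(v)$ are non-empty.

Let $\Theta_0$ consist of these sets and of $\tend=Z(\square)$. If $\tend$ is empty then so is every $Z(v)$, so $|\Theta_0|\leq K$ in all cases. For $\theta=Z(v)$ and $e\in\mathcal{E}$, define
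\[e\theta=\{u:ue\in\theta\}=Z(ev)\]
when this set is non-empty. If $e\theta=e\theta'$, then $\theta$ and $\theta'$ intersect and are therefore equal, so $e$ acts injectively. Define $\start\theta=\theta$ if $\theta\in\Theta_0$ contains $\square$, and leave $\start$ undefined on all other states of $\Theta$.

At most one state contains $\square$. If $g(u)=0$, then $Z(v)$ is non-empty for every suffix $v$ of $u$, and $\square\in Z(u)$, so $\start u\,\tend$ is defined. Conversely, if it is defined then $\square\in Z(u)$. This proves (a).

\textbf{Components} --
Consider the strongly connected components $C$ of the graph of unpaid transitions of $\M$, single states included. Call a transition a \textit{break} if it is paid or joins two different components. An unpaid path changes component at most $K-1$ times. Hence
\begin{equation}
\label{eq:breaks}
\text{the run of $\M$ on $u$ has fewer than $K(N(u)+1)$ breaks.}
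\end{equation}
Let $F(y)$ be the set of words read from $y$ without a break, and $W(C)=\bigcup_{y\in C}F(y)$. The language $W(C)$ is closed under taking factors. Merge the states of $C$ that have the same set $F(y)$. If $e$ leads from $y$ to $y'$ without a break, then $F(y')=\{v:ev\in F(y)\}$. The quotient $\bar C$ is therefore a strongly connected, deterministic, partial automaton, and the labels of its paths are exactly the words of $W(C)$. Call $C$ \textit{maximal} if $W(C)$ is not strictly contained in any $W(C')$.

\textbf{Events act injectively on maximal components} --
Let $C$ be maximal. For each $C'$ with $W(C')\neq W(C)$, there is a word in $W(C)\setminus W(C')$. By strong connectivity, some word $\omega\in W(C)$ contains all of these words as factors.

Consider the set of end states of the paths labelled $\omega$ in $\bar C$. If it has two elements, append to $\omega$ a word that can be read from one of them but not from the other. The set becomes strictly smaller and stays non-empty. We may thus assume that all paths labelled $\omega$ end in one state $o$. After prepending the label of a path from $o$, we may also assume that $\omega$ labels a cycle at $o$.

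Suppose that an event $e$ sends two distinct states $x_0,x_1$ of $\bar C$ to the same state. Exchanging them if necessary, choose a word $v$ that can be read from $x_0$ but not from $x_1$. Define four words:
\begin{itemize}
\item $u_i$ is $\omega$ followed by the label of a path from $o$ to $x_i$, for $i\in\{0,1\}$;
\item $v_0$ labels a path from $x_0$ to $o$ and begins with $e$;
\item $v_1$ labels a path from $x_0$ to $o$ and begins with $v$.
\end{itemize}
Then $u_0v_0$, $u_0v_1$ and $u_1v_0$ label cycles at $o$. All their concatenations lie in $W(C)$, on which $g$ is bounded by Lemma~\ref{lem:forget} and \eqref{eq:count}.

The word $u_1v_1$ is not in $W(C)$, since a path with this label would be in $o$ after $\omega$ and would then have to read $v$ from $x_1$. It is not in any other $W(C')$ either, since it contains $\omega$. Every run on $u_1v_1$ thus has a break. By \eqref{eq:breaks}, $g$ is unbounded on $\{u_1v_1\}^*$. This is (C3), a contradiction.

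\textbf{Second part} --
Let $\Theta_1$ be the disjoint union of the quotients $\bar C$ of the maximal components, with all arrows reversed. It is non-empty and has at most $K$ states. Since the quotients are deterministic and injective, events act on $\Theta_1$ by partial injections.

To prove (b), suppose that $u\neq\square$ and that $u\theta$ is defined. If $\theta\in\Theta_0$, then $u$ is a factor of a word of return zero. If $\theta\in\Theta_1$, then $u$ lies in some $W(C)$. In both cases $u$ is unpaid from some state, and Lemma~\ref{lem:forget} gives $N_y(u)<K^2$ for all $y$.

To prove (c), we may assume by (a) that $g(u)>0$. By \eqref{eq:breaks}, the word $\start u$ splits into at most $K(N(u)+1)$ single events, namely $\start$ and the breaks, and at most as many factors without a break. A single event causes at most one restart. Each factor lies in $W(C)$ for some maximal $C$, so we can fix a path in $\Theta_1$ that reads it. Each restart inside the factor lands on the corresponding state of this path with probability at least $1/D$, and then no further restart occurs in the factor. A factor therefore causes at most $D$ restarts in expectation. By \eqref{eq:count}, the total is at most $K(N(u)+1)(D+1)\leq4KD\,g(u)/r_{\min}$.
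\end{proof}

\subsection{Theorem~\ref{th:sound}: a policy that surprises its advisors earns reward}
\begin{proof}
Fix an advisor and drop its index. Run $\pi$, let the monitor read the resulting word, and let $\rho$ be its number of restarts. Let $c_0=s_0,c_1,\dots,c_m\in\mathcal{S}_H$ be the successive checkpoints, and $u_i$ the word emitted between $c_{i-1}$ and $c_i$. The index $m\leq H$ is a stopping time. Write
\begin{equation*}
p_i=T_{u_i}h(c_i)=A_{u_i}h(c_i)+\xi_i,\qquad\xi_i\geq0,\qquad\lambda_i=\|\xi_i\|_1.
\end{equation*}

After the $i$th renewal, the aggregator is in state $(c_i,c_i)$. By Assumption~\ref{ass:markov}, given the history up to that time, the state in which the monitor starts reading $u_i$ has law $h(c_i)$. This has two consequences. First, $\lambda_i$ is the conditional probability of a restart within $u_i$, so $\E\sum_i\lambda_i\leq\E\rho$. Second, the expectation of $p_i$ given the history up to $c_{i-1}$ is $h(c_{i-1})$.

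Since $A_{u_i}$ is the matrix of a partial injection, and since all the vectors involved have entries in $[0,1]$,
\begin{equation*}
\|p_i\|_2^2=\|A_{u_i}h(c_i)\|_2^2+\langle\xi_i,\,p_i+A_{u_i}h(c_i)\rangle\leq\|h(c_i)\|_2^2+2\lambda_i.
\end{equation*}
We sum the conditional variances, and use that $h(c_m)$ is a point mass:
\begin{align*}
\E\sum_{i=1}^m\|p_i-h(c_{i-1})\|_2^2&=\E\sum_{i=1}^m\left(\|p_i\|_2^2-\|h(c_{i-1})\|_2^2\right)\\
&\leq1-\|h(s_0)\|_2^2+2\,\E\rho.
\end{align*}
By Theorem~\ref{th:monitor}(a), all runs without a restart end in the same state. So $\|h(s_0)\|_2\geq\mathbb{P}(\rho=0)$, and $1-\|h(s_0)\|_2^2\leq2\,\mathbb{P}(\rho>0)\leq2\,\E\rho$. The sum above is therefore at most $4\,\E\rho$.

Let $\varphi_i^2$ be the surprise at the $i$th renewal. In both cases of its definition, \eqref{eq:basic} gives
\begin{equation*}
\varphi_i\leq\|h(c_{i-1})-A_{u_i}h(c_i)\|_1\leq\sqrt D\,\|h(c_{i-1})-p_i\|_2+\lambda_i.
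\end{equation*}
As $\lambda_i\leq1$, it follows that $\E\sum_i\varphi_i^2\leq(8D+2)\,\E\rho\leq10D\,\E\rho$. We conclude by applying Theorem~\ref{th:monitor}(c) and summing over the advisors with weights $w_j$.
\end{proof}

\subsection{Theorem~\ref{th:complete}: an optimal policy surprises any advisors}
\begin{proof}
The policy $\nu$ draws $k$ uniformly from $\{0,\dots,L-1\}$, takes the actions of an optimal policy, and renews the checkpoint at the times that are multiples of $2^k$. It does not depend on $\pi$.

Fix $\pi$, an advisor, and a trajectory $s_0,\dots,s_H$ with events $e_1\cdots e_H=\start u$. Set
\begin{equation*}
\delta_t=\|h(s_{t-1})-A_{e_t}h(s_t)\|_1,\qquad\Delta(t,t')=\|h(s_t)^\downarrow-h(s_{t'})^\downarrow\|_\infty.
\end{equation*}
A \textit{dyadic} interval is one of the form $[i2^k,(i+1)2^k]\subseteq[0,H]$. Its value $\varphi$ is $\delta_t$ if it is the single step $[t-1,t]$, and $\Delta(t,t')$ if it is a longer interval $[t,t']$. By \eqref{eq:basic}, $\varphi\geq\Delta$ in both cases. We will show that
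\begin{equation}
\label{eq:dyadic}
\sum_{\text{dyadic intervals}}\varphi^2\geq\frac{g(u)}{64K^2D^4L\,r_{\max}}.
\end{equation}
Each dyadic interval joins two successive checkpoints of $\nu$ with probability $1/L$, independently of the trajectory. The theorem then follows by taking expectations, using Assumption~\ref{ass:markov}, and summing over the advisors.

Suppose that $g(u)>0$. Call $[t_0,t_1]$ \textit{fatal} if $e_{t_0+1}\cdots e_{t_1}\theta$ is undefined for a state $\theta$ that has the largest mass in $h(s_{t_1})$. By Theorem~\ref{th:monitor}(a), $[0,H]$ is fatal. By Theorem~\ref{th:monitor}(b), so is every subinterval of $[1,H]$ during which $\M$ takes $K^2$ paid transitions. By \eqref{eq:count}, we can therefore find
\begin{equation*}
\max\left\{1,\left\lfloor\frac{N(u)}{K^2}\right\rfloor\right\}\geq\frac{N(u)+1}{2K^2}\geq\frac{g(u)}{2K^2r_{\max}}
\end{equation*}
fatal intervals, no two of which share a step. Let $\eta=1/(4D^2)$. To prove \eqref{eq:dyadic}, it suffices to show that the dyadic intervals contained in a fatal interval $[t_0,t_1]$ contribute at least $\eta^2/(2L)$.

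This is clear if one of its steps has $\delta_t\geq\eta$, so assume that none has. Let $\theta_{t_1}$ be the state that makes the interval fatal. Follow it backwards through $\theta_{t-1}=e_t\theta_t$, until the time $\tau>t_0$ at which $e_\tau\theta_\tau$ is undefined. Let $m_t$ be the mass of $\theta_t$ in $h(s_t)$. Then
\begin{equation*}
m_{t_1}\geq\frac1D,\qquad|m_{t-1}-m_t|\leq\delta_t<\eta\quad(\tau<t\leq t_1),\qquad m_\tau\leq\delta_\tau<\eta.
\end{equation*}
The middle bound holds because, by injectivity, the entry of $A_{e_t}h(s_t)$ at $\theta_{t-1}$ is exactly $m_t$. The last bound follows from the first inequality of \eqref{eq:basic}.

At most $D-1$ entries of $h(s_{t_1})$ lie in $(0,1/D)$. So $(0,1/D)$ contains an open interval of length $1/D^2=4\eta$ that is free of such entries. The sequence $m_t$ passes from one side of its midpoint to the other in steps smaller than $\eta$, so some $m_t$ is at distance less than $\eta$ from the midpoint. This entry of $h(s_t)$ differs by more than $\eta$ from every entry of $h(s_{t_1})$. Hence $\Delta(t,t_1)>\eta$.

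The interval $[t,t_1]$ splits into at most $2L$ dyadic intervals. By the triangle inequality for $\Delta$, their values $\varphi$ add up to more than $\eta$. By the Cauchy--Schwarz inequality, their squares add up to at least $\eta^2/(2L)$.
\end{proof}

\subsection{Theorem~\ref{th:fine}: the three tractable classes}
\begin{proof}
Without terminal rewards, $g(\square)=0$ and $g(uv)\geq g(u)$ for all $u,v$.

\textbf{Case (i)} --
If $\M$ is additive, then by Assumption~\ref{ass:markov} the return is that of the reward $\sum_jw_j\E[g(e_j)\mid s,a]$ in the shared MDP. Dynamic programming maximises it.

\textbf{Case (ii), upper bound} --
Let $\mathcal{B}$ be the set of events $e$ with $g(e)=0$, and let $\#u$ be the number of events of $u$ outside $\mathcal{B}$. Suppose that $g(u)=0$. Since (C1) is absent, it cannot happen that exactly three of $g(\square),g(u),g(e),g(ue)$ vanish. So $g(ue)=0$ if and only if $e\in\mathcal{B}$. By induction, the words of return zero are those of $\mathcal{B}^*$.

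Now let $\#u\geq1$. Cutting $u$ at its events outside $\mathcal{B}$ and applying Lemma~\ref{lem:forget} gives $g(u)\leq2K^2r_{\max}\,\#u$. Conversely, a transition that is not a break lies on an unpaid cycle. If $v$ labels this cycle, $g(v^m)$ is bounded by Lemma~\ref{lem:forget}. As $\M$ is not saturating, $v\in\mathcal{B}^*$. Every event outside $\mathcal{B}$ thus causes a break, and \eqref{eq:count} and \eqref{eq:breaks} give $\#u\leq2K\,g(u)/r_{\min}$. So $g$ is within constant factors of the additive function $\#$, which can be optimised as in case (i).

\textbf{Case (ii), lower bound} --
Choose $u,v$ with $g(uv)\neq g(u)+g(v)$. Name the words $\{u_0,u_1\}=\{\square,u\}$ and $\{v_0,v_1\}=\{\square,v\}$ so that
\[g(u_0v_1)+g(u_1v_0)>g(u_0v_0)+g(u_1v_1).\]
Given a graph, let the aggregator assign a bit $x_i$ to each vertex in turn. An edge $\{i,k\}$ with $i<k$ has two advisors, which receive $u_{x_i}v_{x_k}$ and $u_{1-x_i}v_{1-x_k}$. The return is a non-negative constant times the number of edges, plus a positive constant times the size of the cut. A maximum cut contains at least half of the edges. Ratios arbitrarily close to $1$ would therefore give such ratios for Max-Cut, which is NP-hard to approximate within some constant \citep{Arora1998}.

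\textbf{Case (iii)} --
We follow the reduction of \citet{Chekuri2005}. In the Group Steiner problem on a tree, one seeks a cheapest subtree that contains the root and meets each of several groups of vertices. Under Assumption~\ref{ass:np}, it cannot be approximated in randomised polynomial time within $\log^{2-\varepsilon}m$ on inputs of size $m$, for any $\varepsilon>0$ \citep{Halperin2003}.

We may assume that the optimum is positive and that no group contains the root. Guess $B$ between the optimum and twice the optimum, and delete the edges that cost more than $B$. Round the other costs up to positive multiples of $B/m$, and subdivide the edges into units of this cost. An optimal subtree has at most $2m$ units, so some walk of $4m$ moves from the root meets every group. Any such walk connects the original vertices that it visits at cost at most $4B$.

Let $v$ witness that $\M$ is saturating. Build a task in which the aggregator takes such a walk, and give each group an advisor that receives $v$ whenever the walk enters one of its vertices. Each move lasts $|v|$ steps. An advisor earns nothing if its group is missed, and between $g(v)$ and a constant otherwise. A planner of ratio $\alpha$ therefore meets, in expectation, a fraction $\Omega(1/\alpha)$ of the groups. Repeating on the remaining groups $O(\alpha\log m)$ times meets all of them with high probability, at cost $O(\alpha B\log m)$. For $\alpha=\log^{1-\varepsilon}|\mathcal{T}|$, this contradicts the hardness result with parameter $\varepsilon/2$.
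\end{proof}

\end{document}
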